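# Maximal σ-Monotone Operators with Prescribed Values on a Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh, Hadjisavvas and Roohi (J. Convex Analysis 19 (2012) 49–61) showed that an everywhere defined maximal σ-monotone operator with upper semicontinuous σ is norm-to-weak* upper semicontinuous, with convex weak* compact values. We prove that, along a hyperplane, nothing more is true. In a Banach space with an equivalent locally uniformly rotund norm, every premonotone map on a closed hyperplane having these properties is the trace of such an operator, with σ continuous and convex. In $\mathbb R^n$, $n\ge2$, we obtain operators with smooth σ that are discontinuous almost everywhere in a slab. In contrast, if σ is a positive constant, every value of an everywhere defined maximal σ-monotone operator on $\mathbb R^n$ has diameter at least $\sigma/\sqrt2$.

*Keywords:* Premonotone operator, maximal σ-monotone operator, upper semicontinuity, cusco

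*2020 Mathematics Subject Classification:* 47H05, 47H04, 49J53

## 1. Introduction

Inside its domain, a maximal monotone operator is locally bounded and upper semicontinuous. These facts are only the beginning of its regularity theory. By Kenderov's theorem, in an Asplund space the operator is single-valued and norm continuous at a generic interior point [12]. By Mignot's theorem, in $\mathbb R^n$ it is differentiable at almost every interior point [11].

Iusem, Kassay and Sosa [9] introduced premonotone operators, in which monotonicity may fail by an amount controlled by a function σ. A constant σ gives the ε-monotone operators of [10]. Alizadeh, Hadjisavvas and Roohi [2] proved that premonotone operators on Banach spaces are locally bounded in the interior of their domain. They also proved that maximal σ-monotone operators have convex weak* closed values, and are upper semicontinuous at interior points when σ is. Local boundedness was later extended to *e*-monotone operators in [1]; for continuity results in the pseudomonotone setting, see [7]. One may ask whether maximality forces anything beyond the conclusions of [2], at least when σ is smooth.

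We show that along a hyperplane it does not. Suppose that $X$ has an equivalent locally uniformly rotund norm, as all separable and all reflexive spaces do, and let $Y$ be a closed hyperplane. Then the properties established in [2], together with premonotonicity, *characterize* the traces on $Y$ of everywhere defined maximal σ-monotone operators with upper semicontinuous σ (Theorem 3.2). In Hilbert space, the single function $\sigma(x)=8+\|x\|^2$ serves for all traces with range in the unit ball. With a suitable $C^\infty$ function σ, the irregularity of the trace spreads over a slab. There the operator may be discontinuous almost everywhere in $\mathbb R^n$, or nowhere norm upper semicontinuous in $\ell_2$. We know of no earlier converse to the results of [2].

Two further results mark the limits of the construction. In $\mathbb R^n$ with continuous σ, the hyperplane cannot be replaced by an open set (Example 3.6). Nor can σ be a positive constant: an everywhere defined maximal σ-monotone operator on a Hilbert space then has a value of diameter at least $\sigma/\sqrt2$ at each point of norm upper semicontinuity (Theorem 4.1). Section 2 contains two preparatory lemmas, Section 3 the construction, and Section 4 the lower bound.

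We use the following notation. Spaces are real, and $X\neq\{0\}$ is a Banach space. The domain and graph of $T:X\to2^{X^*}$ are $D(T)$ and $\operatorname{gr}(T)$. A *cusco* on $X$ is a norm-to-weak* upper semicontinuous (usc) map $X\to 2^{X^*}$ with nonempty, convex, weak* compact values. The *trace* of $T$ on a closed subspace $Y$ is the map
$$y\mapsto\{x^*|_Y:x^*\in T(y)\}\subseteq Y^*,\qquad y\in Y.$$
A norm $|\cdot|$ is *locally uniformly rotund* (LUR) if $2|y_k|^2+2|y|^2-|y_k+y|^2\to0$ implies $y_k\to y$; see [5] for the renorming theorems mentioned above. Hilbert spaces are identified with their duals.

## 2. σ-Monotone operators

Given $\sigma:D(T)\to\mathbb R_+$, the operator $T$ is *σ-monotone* if
$$\langle x^*-z^*,z-x\rangle\le\sigma(x)\|z-x\|\tag{1}$$
for all $(x,x^*),(z,z^*)\in\operatorname{gr}(T)$. Since the two pairs can be interchanged, $\sigma(x)$ may be replaced by $\min\{\sigma(x),\sigma(z)\}$. The operator is *premonotone* if it is σ-monotone for some σ. It is *maximal σ-monotone* if, in addition, no proper extension of it is σ′-monotone for an extension σ′ of σ.

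We use the following facts from [2, Propositions 2.3, 2.5, 2.7, 3.15 and Corollary 3.11].

**Proposition 2.1.**

(i) *Every σ-monotone operator has a maximal σ-monotone extension.*

(ii) *Let $T$ be maximal σ-monotone and $x\in D(T)$. If*
$$\langle x^*-z^*,z-x\rangle\le\min\{\sigma(x),\sigma(z)\}\|z-x\|\quad\text{for all }(z,z^*)\in\operatorname{gr}(T),$$
*then $x^*\in T(x)$.*

(iii) *If $T$ is maximal σ-monotone, $D(T)=X$ and σ is usc, then $T$ is a locally bounded cusco.*

Our first lemma says that an everywhere defined premonotone operator always admits a convex σ. The auxiliary function in its proof comes from the convex-analytic proofs of local boundedness for monotone operators [3, 13].

**Lemma 2.2.** *Let Φ be premonotone on a Banach space $Y$, with $D(\Phi)=Y$. There is a continuous convex $f:Y\to\mathbb R_+$ such that Φ is $f$-monotone and $\|y^*\|\le f(y)$ for all $(y,y^*)\in\operatorname{gr}(\Phi)$.*

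**Proof.** Let Φ be σ-monotone, and set
$$\varphi(z)=\max\Big\{0,\ \sup_{(y,y^*)\in\operatorname{gr}(\Phi)}\frac{\langle y^*,z-y\rangle}{1+\|y\|}\Big\}.$$
For $z^*\in\Phi(z)$ we have $\langle y^*,z-y\rangle\le(\|z^*\|+\sigma(z))\|z-y\|$, so φ is finite. Being convex and lower semicontinuous, it is continuous. Choose $r\in(0,1]$ and $M$ such that $\varphi(z)\le M$ for $\|z\|\le2r$. Put $\psi(x)=(\varphi(2x)+M)/2$. By convexity, $\varphi(x+rd)\le\psi(x)$ for every unit vector $d$.

Let $(y,y^*)\in\operatorname{gr}(\Phi)$ and $x=y+\lambda d$, where $\lambda\ge0$ and $\|d\|=1$. Then
$$(\lambda+r)\langle y^*,d\rangle\le\psi(x)(1+\|y\|)\le\psi(x)(1+\|x\|+\lambda).$$
Hence $\langle y^*,d\rangle\le m(x):=\psi(x)(1+\|x\|)/r$. The case $\lambda=0$ shows that $\|x^*\|\le m(x)$ for $x^*\in\Phi(x)$. The general case then gives
$$\langle x^*-y^*,y-x\rangle\le2m(x)\|y-x\|.$$
The function $f(x)=\big(\psi(x)^2+(1+\|x\|)^2\big)/r$ is continuous and convex, and $f\ge2m$. □

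The next lemma explains how pairs placed very far away impose an inequality on the rest of the graph.

**Lemma 2.3.** *Let $\sigma:X\to[1,\infty)$ satisfy $\sigma(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Let $\|u\|=1$, and let $\ell(x)=\langle\gamma,x\rangle+\ell(0)$, where $\gamma\in X^*$ and $\langle\gamma,u\rangle=0$. Choose $u^*$ with $\|u^*\|=\langle u^*,u\rangle=1$, and set*
$$z_R=Ru,\qquad z_R^*=R\gamma-\ell(0)u^*.$$

(i) *For every $\kappa>0$ there is $R_0$ with the following property. If $R\ge R_0$, $\|x^*\|\le\sigma(x)/2$ and $\langle x^*,u\rangle+\ell(x)\le(1-\kappa)\sigma(x)$, then*
$$\langle x^*-z_R^*,z_R-x\rangle\le\sigma(x)\|z_R-x\|.\tag{2}$$

(ii) *If a pair $(x,x^*)$ satisfies (2) for all large $R$, then $\langle x^*,u\rangle+\ell(x)\le\sigma(x)$.*

**Proof.** After division by $R$, inequality (2) reads
$$\langle x^*,u\rangle+\ell(x)-\frac1R\langle x^*+\ell(0)u^*,x\rangle\le\sigma(x)\Big\|u-\frac xR\Big\|.\tag{3}$$
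Letting $R\to\infty$ proves (ii).

In (i), inequality (2) is immediate if $\|z_R^*\|\le\sigma(x)/2$. Otherwise $\sigma(x)\le2R\|\gamma\|+2|\ell(0)|$. The growth of σ then gives $\|x\|\le\delta_RR$, where $\delta_R\to0$ and $\delta_R$ is independent of $x$. As $\sigma\ge1$, the left side of (3) is at most
$$\sigma(x)\big(1-\kappa+(\tfrac12+|\ell(0)|)\delta_R\big).$$
The right side is at least $\sigma(x)(1-\delta_R)$. Thus (3) holds for all $R$ beyond a bound independent of $(x,x^*)$. □

## 3. Prescribed values and related properties

Let $Y$ be a closed hyperplane through the origin of $X$, and fix a unit vector $e\notin Y$. We write $x=(y,t)$ for $y+te$. We write $x^*=(y^*,\tau)$ when $y^*=x^*|_Y$ and $\tau=\langle x^*,e\rangle$.

The construction uses two functions.

**(A)** The function $s:Y\to[1,\infty)$ is continuous and convex, and $s(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. A subgradient $J(y)\in\partial s(y)$ is chosen at each point, and for all $y_0\in Y$ and $r>0$,
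$$\inf_{\|y-y_0\|\ge r}\big(s(y)-s(y_0)-\langle J(y_0),y-y_0\rangle\big)>0.$$

**(B)** The function $\beta:\mathbb R\to\mathbb R_+$ is convex, $\beta(0)=0$, and $\beta(t)/|t|\to\infty$ as $|t|\to\infty$. Its zero set is a compact interval $I$, and $\pi:\mathbb R\to I$ is the nearest point map. Either $I=\{0\}$, or $J$ is norm-to-weak* continuous.

The idea is to force the last coordinate τ to vanish by inequalities in the directions $\pm e$. Tilting such an inequality by a small amount η then restricts $y^*$, and it magnifies the convexity of $s$ by a factor $1/\eta$. The restriction is therefore felt only near one point of $Y$. This resembles the classical representation of a bounded usc function as an infimum of paraboloids.

**Theorem 3.1.** *Assume* (A) *and* (B). *Let Φ be a cusco on $Y$, and set*
$$\sigma(y,t)=s(y)+\beta(t),\qquad S(y,t)=\big(\Phi(y)+\pi(t)J(y)\big)\times\{0\}.$$
*Suppose that, for all $(x,x^*),(z,z^*)\in\operatorname{gr}(S)$ with $x=(y,t)$,*
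$$\|x^*\|\le\tfrac12s(y),\qquad\langle x^*-z^*,z-x\rangle\le\tfrac12s(y)\|z-x\|.\tag{4}$$
*Then there is a maximal σ-monotone operator $T$ with $D(T)=X$ such that $T=S$ on $Y\times I$.*

**Proof.** Fix $t_0$ such that $\beta(t)\ge8(|t|+1)$ for $|t|\ge t_0$, and let
$$\Omega=\{(x,x^*):x=(y,t),\ |t|\ge t_0,\ \|x^*\|\le\beta(t)/8\}.$$
Every pair in $\operatorname{gr}(S)\cup\Omega$ satisfies $\|x^*\|\le\sigma(x)/2$. Also, σ satisfies the assumptions of Lemma 2.3.

*Step 1: a family of inequalities.* Call $(y_0,\theta,v,c)$ a *test* if $y_0\in Y$ and one of the following holds:

- $\theta=1$, $v\in Y$ and $c>\sup\{\langle\phi,v\rangle:\phi\in\Phi(y_0)\}$;
- $\theta=-1$, $v=0$ and $c=1$.

Fix a test. Put $g=J(y_0)$ and $\Delta(y)=s(y)-s(y_0)-\langle g,y-y_0\rangle$. By (A), $\Delta\ge0$ and $s\le2\Delta+C$ for some constant $C$. Since Δ is bounded away from zero outside each ball around $y_0$, we obtain
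$$\sup_{\|y-y_0\|\ge r}\frac{s(y)}{\Delta(y)}<\infty\qquad(r>0).\tag{5}$$

For $\eta>0$ set $N=\|\theta e+\eta v\|$, so that $N\to1$ as $\eta\to0$. Define
$$u=\frac{\theta e+\eta v}{N},\qquad \ell(y,t)=s(y_0)+\langle g,y-y_0\rangle-\eta t\langle g,v\rangle-\frac{\eta c}{N}.$$
The linear part of $\ell$ vanishes at $u$. Put
$$E(x,x^*)=\sigma(x)-\ell(x)-\langle x^*,u\rangle.$$
For $x=(y,t)$ and $x^*=(y^*,\tau)$ this equals
$$E(x,x^*)=\Delta(y)+\beta(t)-\frac{\theta\tau}{N}+\frac\eta N\big(c+Nt\langle g,v\rangle-\langle y^*,v\rangle\big).\tag{6}$$

*Step 2: the inequalities hold with a margin.* We claim that for every sufficiently small η, depending on the test, there is $\kappa_0>0$ such that
$$E(x,x^*)\ge\tfrac12\big(\Delta(y)+\beta(t)\big)+\kappa_0\quad\text{on }\operatorname{gr}(S)\cup\Omega.\tag{7}$$

Take η so small that $\eta|\langle g,v\rangle|\le1$ and $\eta|c|/N\le1$. On Ω we then have
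$$E\ge\Delta(y)+\beta(t)-|t|-1-\tfrac18\beta(t)\ge\Delta(y)+\tfrac34\beta(t).$$
Since $\beta(t)\ge8$ there, (7) holds on Ω for any $\kappa_0\le2$.

On $\operatorname{gr}(S)$ we have $\tau=0$ and $y^*=\phi+\pi(t)J(y)$ with $\phi\in\Phi(y)$. The last bracket in (6) is $A_1+A_2$, where
$$A_1=c-\langle\phi,v\rangle-\pi(t)\langle J(y)-g,v\rangle,\qquad A_2=(Nt-\pi(t))\langle g,v\rangle.$$

By the upper semicontinuity of Φ and by (B), there are $\rho,r>0$ such that $A_1\ge2\rho$ whenever $\|y-y_0\|<r$. For all $y$ we have $A_1=c+\pi(t)\langle g,v\rangle-\langle y^*,v\rangle$, so (4) bounds $|A_1|$ by a constant multiple of $s(y)$. With (5), this gives
$$A_1\ge2\rho-C_1\Delta(y)$$
on all of $\operatorname{gr}(S)$.

For every $\delta>0$, assumption (B) gives a constant $C_\delta$ such that $|t-\pi(t)|\le\delta+C_\delta\beta(t)$ for all $t$. Since
$$Nt-\pi(t)=N(t-\pi(t))+(N-1)\pi(t),$$
we obtain $|A_2|\le\rho+C_2\beta(t)$ for all small η. Neither $C_1$ nor $C_2$ depends on η. Consequently, on $\operatorname{gr}(S)$,
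$$E\ge\Delta(y)+\beta(t)+\frac\eta N\big(\rho-C_1\Delta(y)-C_2\beta(t)\big).$$
This proves (7) for small η.

Because $\sigma\le2(\Delta+\beta)+C$, inequality (7) implies that $E\ge\kappa\sigma$ on $\operatorname{gr}(S)\cup\Omega$ for some $\kappa>0$.

*Step 3: the operator.* For each test and each η allowed by Step 2, apply Lemma 2.3 to $u$, $\ell$ and κ. The last coordinate of $z_R$ is $\theta R/N$, while $\|z_R^*\|=O(R)$. Hence $(z_R,z_R^*)\in\Omega$ for large $R$. Increase $R_0$ so that this holds for all $R\ge R_0$.

Let $Z\subseteq\Omega$ be the set of all pairs $(z_R,z_R^*)$, $R\ge R_0$, obtained from all tests and all allowed η. We verify (1) for $(x,x^*),(z,z^*)\in\operatorname{gr}(S)\cup Z$.

If $(z,z^*)\in Z$, then (1) follows from Step 2 and Lemma 2.3(i). If both pairs lie in $\operatorname{gr}(S)$, it follows from (4). In the remaining case $(x,x^*)\in Z$ and $(z,z^*)\in\operatorname{gr}(S)$. Choose $p\in S(x)$. By (4),
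$$\langle x^*-z^*,z-x\rangle\le\big(\|x^*\|+\|p\|+\tfrac12s(y)\big)\|z-x\|\le\big(\tfrac18\beta(t)+s(y)\big)\|z-x\|.$$

Thus $\operatorname{gr}(S)\cup Z$ is the graph of a σ-monotone operator with domain $X$. Let $T$ be a maximal σ-monotone extension of it. By Lemma 2.3(ii), $E\ge0$ on $\operatorname{gr}(T)$ for every test and every allowed η.

*Step 4: its values.* Let $y_0\in Y$, $t\in I$ and $(y^*,\tau)\in T(y_0,t)$. We use the tests based at $y_0$, for which $\Delta(y_0)=\beta(t)=0$.

The tests $(y_0,\pm1,0,1)$ give $|\tau|\le\eta$ for all small η. Hence $\tau=0$. A test $(y_0,1,v,c)$ now gives
$$\langle y^*,v\rangle\le c+Nt\langle J(y_0),v\rangle.$$
Let $\eta\to0$, and then let $c$ decrease to $\sup_{\phi\in\Phi(y_0)}\langle\phi,v\rangle$. Since $v$ is arbitrary, the separation theorem yields $y^*-tJ(y_0)\in\Phi(y_0)$. Therefore $T(y_0,t)\subseteq S(y_0,t)$. The reverse inclusion holds by construction. □

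We can now state the converse to Proposition 2.1(iii). The LUR norm is only auxiliary: σ-monotonicity is measured in the original norm of $X$.

**Theorem 3.2.** *Suppose that the hyperplane $Y$ admits an equivalent LUR norm. For $\Phi:Y\to2^{Y^*}$ the following are equivalent.*

(i) *Φ is a premonotone cusco.*

(ii) *Φ is the trace of a maximal σ-monotone operator $T$ with $D(T)=X$, for some usc σ.*

(iii) *There are a continuous convex $\sigma:X\to[1,\infty)$ and a maximal σ-monotone operator $T$ with $D(T)=X$ such that*
$$T(y,0)=\Phi(y)\times\{0\}\qquad(y\in Y).$$

*In particular,* (iii) *holds for every cusco on $Y$ with bounded range.*

**Proof.** Clearly (iii) implies (ii). If (ii) holds, then Φ is $\sigma|_Y$-monotone. It is a cusco by Proposition 2.1(iii) and the weak* continuity of the restriction map $X^*\to Y^*$.

Assume (i). Let $f$ be given by Lemma 2.2, let $P(y,t)=y$, and let $|\cdot|$ be an equivalent LUR norm on $Y$. Set
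$$s(y)=1+2\|P\|f(y)+|y|^2,\qquad\beta(t)=t^2.$$
Choose any $J(y)\in\partial s(y)$. The subgradient inequality at the midpoint and the convexity of $f$ give
$$\begin{aligned}s(y)-s(y_0)-\langle J(y_0),y-y_0\rangle&\ge s(y)+s(y_0)-2s\Big(\frac{y+y_0}2\Big)\\&\ge|y|^2+|y_0|^2-\tfrac12|y+y_0|^2.\end{aligned}$$
Hence (A) follows from the LUR property. Condition (B) holds with $I=\{0\}$. Finally, $S(x)=P^*\Phi(Px)$ satisfies (4) by the choice of $f$. Theorem 3.1 gives (iii).

The last assertion holds because a map with bounded range is premonotone. □

In Hilbert space, σ can be chosen smooth and independent of Φ.

**Corollary 3.3.** *Let $X=Y\oplus\mathbb R$ be an orthogonal sum of Hilbert spaces, and let Φ be any cusco on $Y$ with range in the closed unit ball.*

(i) *For $\sigma(x)=8+\|x\|^2$, there is a maximal σ-monotone operator $T$ with $D(T)=X$ and $T(y,0)=\Phi(y)\times\{0\}$ for all $y\in Y$.*

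(ii) *There is a convex $C^\infty$ function σ on $X$, independent of Φ, for which some maximal σ-monotone operator $T$ with $D(T)=X$ satisfies*
$$T(y,t)=\big(\Phi(y)+2ty\big)\times\{0\}\qquad(y\in Y,\ 0\le t\le1).$$

**Proof.** Take $s(y)=8+\|y\|^2$ and $J(y)=2y$. In (i), take $\beta(t)=t^2$. In (ii), take a convex $C^\infty$ function β of quadratic growth with zero set $[0,1]$. In both cases $0\le\pi\le1$.

The identity
$$\pi(t)y-\pi(t')y'=\pi(t')(y-y')+(\pi(t)-\pi(t'))y$$
shows that, for $(x,x^*),(z,z^*)\in\operatorname{gr}(S)$ with $x=(y,t)$,
$$\langle x^*-z^*,z-x\rangle\le(2+2\|y\|)\|z-x\|.$$
Also $\|x^*\|\le1+2\|y\|$. Since $2+2\|y\|\le s(y)/2$, condition (4) holds, and Theorem 3.1 applies. □

**Example 3.4.** We apply Corollary 3.3(ii) and describe $T$ in the open slab $U=Y\times(0,1)$. In each case σ is positive, convex and $C^\infty$.

(i) *Discontinuity almost everywhere.* Let $X=\mathbb R^n$, $n\ge2$. Choose increasing closed nowhere dense sets $F_k\subseteq Y$ whose union $F$ has null complement. Put $\rho(y)=1/\min\{k:y\in F_k\}$ on $F$, and $\rho=0$ elsewhere. Then ρ is usc, so the closed balls $\Phi(y)=\overline B(0,\rho(y))$ form a cusco. The complement of $F$ is dense. Hence $T$ is neither single-valued nor lower semicontinuous at any point of $F\times(0,1)$, a set of full measure in $U$.

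(ii) *No modulus of continuity.* Again let $X=\mathbb R^n$, $n\ge2$. Let ω be nondecreasing, with $\omega(h)\ge h$ and $\omega(0+)=0$. Choose $\lambda_k>0$ increasing so fast that
$$\omega(2\pi/\lambda_k)\le\frac{10^{-k}}k,\qquad\frac{2\pi}{\lambda_k}\sum_{j<k}10^{-j}\lambda_j\le\frac{10^{-k}}4.$$
Set $W(a)=\sum_{k\ge1}10^{-k}\cos(\lambda_ka)$. For every $a$ and $k$, some $h\in(0,2\pi/\lambda_k]$ changes the $k$-th cosine by at least $1$. For this $h$,
$$|W(a+h)-W(a)|\ge\big(1-\tfrac14-\tfrac29\big)10^{-k}\ge\tfrac k2\,\omega(h).$$
Take $\Phi(y)=\{W(y_1)e_1\}$. Then $T$ is single-valued and continuous in $U$, but
$$\limsup_{x'\to x}\frac{\|T(x')-T(x)\|}{\omega(\|x'-x\|)}=\infty\qquad\text{for every }x\in U.$$

(iii) *No point of norm upper semicontinuity.* Let $Y=\ell_2$, with unit vectors $e_k$, and let $(y_k)$ be a dense sequence of distinct points. Put $\Phi(y_k)=[0,e_k]$, and $\Phi(y)=\{0\}$ elsewhere. This is a cusco because $e_k\to0$ weakly. For a fixed $y$, all but at most one of the $e_k$ have distance $1$ from $\Phi(y)$. Thus $T$ is not norm-to-norm usc at any point of $U$.

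The operators in Corollary 3.3(ii) retain some regularity: one component is constant in the slab. In finite dimensions a remnant of this kind is unavoidable.

**Proposition 3.5.** *Let $T$ be maximal σ-monotone on $\mathbb R^n$. Suppose that, on a nonempty open set $U$, the function σ is positive and continuous and $T=\{f\}$ with $f$ continuous. Then there are $x\in U$ and a unit vector $u$ such that*
$$\langle f(x')-f(x),u\rangle=O(\|x'-x\|)\qquad(x'\to x).$$

**Proof.** Maximize $\sigma(x')-L\|x'-x_0\|^2$ on a closed ball in $U$ centered at $x_0$. For large $L$, the maximum is attained at an interior point $x$. After translations, assume that $x=0$ and $f(0)=0$. There are then $C,\rho>0$ such that $\overline B(0,\rho)\subseteq U$ and $\sigma(x')\le\sigma(0)+C\|x'\|$ on this ball.

For $(z,z^*)\in\operatorname{gr}(T)$ with $z\ne0$, put
$$b(z,z^*)=\min\{\sigma(0),\sigma(z)\}+\langle z^*,z/\|z\|\rangle\ge0.$$
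Let $\mathcal U$ be the compact set of limits of $z_k/\|z_k\|$ along sequences with $b(z_k,z_k^*)\to0$.

We claim that $0\in\operatorname{co}\mathcal U$. Otherwise, some unit vector $v$ satisfies $\langle v,u\rangle<0$ for every $u\in\mathcal U$. By compactness of the sphere, $b$ is then bounded away from zero on the pairs with $\langle v,z\rangle\ge0$. Proposition 2.1(ii) gives $\delta v\in T(0)$ for small $\delta>0$, a contradiction.

Fix $u\in\mathcal U$ and a corresponding sequence, and write $b_k=b(z_k,z_k^*)$. The norms $\|z_k\|$ are bounded away from zero, because $b(z,z^*)\to\sigma(0)>0$ as $z\to0$. For $\|x'\|\le\rho$, σ-monotonicity gives
$$\langle f(x')-z_k^*,z_k-x'\rangle\le\big(\min\{\sigma(0),\sigma(z_k)\}+C\|x'\|\big)\big(\|z_k\|+\|x'\|\big).$$
Dividing by $\|z_k\|$, we obtain a constant $C'$, independent of $k$ and $x'$, such that
$$\Big\langle f(x'),\frac{z_k}{\|z_k\|}\Big\rangle+\Big\langle\frac{z_k^*}{\|z_k\|},x'\Big\rangle\le b_k+C'\|x'\|.$$
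Letting $x'$ range over the sphere of radius ρ shows that $z_k^*/\|z_k\|$ is bounded. Passing to the limit gives $\langle f(x'),u\rangle\le C_u\|x'\|$.

Finally, write $0=\sum_i\lambda_iu_i$ with $u_i\in\mathcal U$ and $\lambda_i>0$. The upper estimates for the remaining $u_i$ supply the lower estimate for $u_1$. □

**Example 3.6.** For $0<\alpha<1$, let $W_\alpha(a)=\sum_{k\ge0}2^{-k\alpha}\cos(2^ka)$. Hardy [8] proved that $W_\alpha$ is α-Hölder and satisfies no pointwise Hölder condition of higher order at any point. Choose $0<\alpha_1<\dots<\alpha_n<1$, and put
$$f(x)=(W_{\alpha_1}(x_1),\dots,W_{\alpha_n}(x_1)).$$
This map is bounded and continuous, hence a premonotone cusco. Nevertheless, *no maximal σ-monotone operator on $\mathbb R^n$ with continuous σ agrees with $f$ on a nonempty open set.*

Indeed, σ cannot vanish identically on that set, since $W_{\alpha_1}$ is monotone on no interval. So we may shrink the set and assume $\sigma>0$. For $u\ne0$, the first nonzero coordinate of $u$ determines the roughest term of $\langle f,u\rangle$. That term prevents $\langle f,u\rangle$ from being pointwise Lipschitz anywhere, contrary to Proposition 3.5.

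## 4. Operators with constant σ

Theorem 3.1 uses the growth of σ to make the distant pairs compatible with one another. When σ is constant, their mutual compatibility forces the values to be large. The averaging identity and minimax argument in Step 1 below are standard in extension theorems for monotone sets [4, 13]. The set in Step 3 is the domain of a variant of the Fitzpatrick function [6].

**Theorem 4.1.** *Let $X$ be a Hilbert space, let $\sigma>0$ be constant, and let $T$ be maximal σ-monotone with $D(T)=X$. If $T$ is norm-to-norm usc at $x$, then*
$$\operatorname{diam}T(x)\ge\frac{\sigma}{\sqrt2}.$$
*In particular, this holds at every point when $X=\mathbb R^n$.*

**Proof.** Normalize so that $\sigma=1$, $x=0$ and $0\in K:=T(0)$. Suppose that $d:=\operatorname{diam}K<1/\sqrt2$. By upper semicontinuity, there are $\rho,\delta>0$ such that $\operatorname{diam}T(\overline B(0,\rho))\le1-\delta$.

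For $\xi=(y,y^*)\in\operatorname{gr}(T)$, put
$$b_\xi(p)=\|y\|+\langle y^*-p,y\rangle.$$
By maximality, $K$ is the solution set of all the inequalities $b_\xi\ge0$. Let $K_r$ be the solution set of those with $\|y\|\ge r$.

We shall use the following observation. Suppose a system of these inequalities defines $K$, and a subfamily satisfies $b_\xi\ge\delta'\|y\|$ on $K$ for a fixed $\delta'>0$. Then that subfamily can be deleted. Indeed, suppose $p\notin K$ satisfies the remaining inequalities, and let $p_1$ be the last point of $K$ on $[0,p]$. All points of this segment within $\delta'$ of $p_1$ satisfy the whole system, a contradiction.

In particular, $K=K_\rho$.

*Step 1.* We show that if $K=K_r$, then:

(a) some $p_r\in K$ satisfies $b_\xi(p_r)\ge(1-1/\sqrt2)r$ whenever $\|y\|\ge r$;

(b) for each $\xi_0=(y_0,y_0^*)\in\operatorname{gr}(T)$ with $\|y_0\|\ge r$, some $p\in K$ satisfies $b_{\xi_0}(p)\ge r/\sqrt2$.

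In both cases we must solve a system $b_\xi(p)\ge\kappa_\xi\ge0$, indexed by the pairs with $\|y\|\ge r$. In (b), all $\kappa_\xi$ except $\kappa_{\xi_0}$ are zero. For distinct $\xi_i=(y_i,y_i^*)$ and convex weights $\mu_i$, we have
$$\bar\kappa:=\sum_i\mu_i\kappa_{\xi_i}\le r\left(1-\sqrt{\frac{1-\sum_i\mu_i^2}{2}}\right).\tag{8}$$
This is clear in (a). In (b) it follows from $\mu+\sqrt{1-\mu^2}\le\sqrt2$.

Put $M=2+2r/\rho$, and suppose that the system has no solution with $\|p\|\le M$. By weak compactness, a finite subsystem has none. The minimax theorem then gives convex weights such that
$$B+M\|\bar y\|<\bar\kappa,\tag{9}$$
where $B=\sum_i\mu_ib_{\xi_i}(0)\ge0$ and $\bar y=\sum_i\mu_iy_i$. In particular, $B<r$ and $\|\bar y\|<r$.

Let $\bar y^*=\sum_i\mu_iy_i^*$. If $\|z\|\le\rho$ and $z^*\in T(z)$, then $\|z^*\|\le1$. Averaging the inequalities $\langle z^*-y_i^*,y_i-z\rangle\le\|y_i\|+\rho$ gives
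$$\langle\bar y^*,z\rangle\le B+2\rho+\|\bar y\|.$$
Hence $\|\bar y^*\|\le M$. It follows that
$$\begin{aligned}B&=\sum_i\mu_i\|y_i\|+\frac12\sum_{i,j}\mu_i\mu_j\langle y_i^*-y_j^*,y_i-y_j\rangle+\langle\bar y^*,\bar y\rangle\\&\ge\sum_i\mu_i\|y_i\|-\frac12\sum_{i,j}\mu_i\mu_j\|y_i-y_j\|-M\|\bar y\|.\end{aligned}$$

With $u_i=y_i/\|y_i\|$, we have
$$\|y_i-y_j\|\le(\|y_i\|-r)+(\|y_j\|-r)+r\|u_i-u_j\|.$$
Moreover, $\sum_{i,j}\mu_i\mu_j\|u_i-u_j\|^2\le2$. The Cauchy–Schwarz inequality over $i\ne j$ therefore gives
$$\sum_{i,j}\mu_i\mu_j\|u_i-u_j\|\le\sqrt{2\Big(1-\sum_i\mu_i^2\Big)}.$$
Thus $B+M\|\bar y\|$ is at least the right side of (8), contradicting (9). The system has a solution, and every solution lies in $K_r=K$.

*Step 2.* Choose $L>1$ such that $\delta':=1/(L\sqrt2)-d>0$. If $K=K_r$ and $r\le\|y\|<Lr$, then (b) shows that
$$b_\xi\ge r/\sqrt2-d\|y\|\ge\delta'\|y\|\quad\text{on }K.$$
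Deleting these inequalities gives $K=K_{Lr}$. By induction, $K=K_r$ for all $r\ge\rho$.

*Step 3.* Let $\mathcal C$ be the set of pairs $(z,p)$ for which
$$\sup_{(y,y^*)\in\operatorname{gr}(T)}\big(\langle p,y\rangle+\langle y^*,z\rangle-\langle y^*,y\rangle-\|y\|\big)<\infty.$$
This set is convex and contains $\operatorname{gr}(T)$. Write $\mathcal C(z)$ for its section at $z$.

If $p\in\mathcal C(0)$, there is $A>0$ with $b_\xi(p)\ge-A$ for all ξ. By (a),
$$(1-\lambda_r)p+\lambda_rp_r\in K_r=K,\qquad\lambda_r=\frac{A}{A+(1-1/\sqrt2)r}.$$
Since $K$ is bounded and closed, letting $r\to\infty$ gives $p\in K$. Thus $\mathcal C(0)=K$.

All sections of $\mathcal C$ are nonempty, and $\mathcal C(z)+\mathcal C(-z)\subseteq2K$. Therefore
$$h_v(z)=\sup\{\langle p,v\rangle:p\in\mathcal C(z)\}$$
is finite and concave in $z$. The function $h_v+h_{-v}$ is concave and nonnegative on $X$, so it is constant. Consequently, $h_v$ is affine on every line.

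For $\lambda>0$, comparison of $T(\lambda y)$ with $0\in T(0)$ gives $h_y(\lambda y)\ge-\|y\|$. As this function of λ is affine, $h_y(y)\ge h_y(0)$. Hence $h_{-y}(y)\le h_{-y}(0)$.

Now let $k\in K$ and $\|w\|\le1-d$. For every $(y,y^*)\in\operatorname{gr}(T)$,
$$\langle k+w-y^*,y\rangle\le\langle k,y\rangle+h_{-y}(0)+(1-d)\|y\|\le\|y\|.$$
Maximality gives $K+\overline B(0,1-d)\subseteq K$. This is impossible for a nonempty bounded set.

The assertion for $\mathbb R^n$ follows from Proposition 2.1(iii). □

**Remark 4.2.** For constant $\sigma>0$ on $\mathbb R^n$, the conclusion of Corollary 3.3(i) thus fails even for $\Phi\equiv\{0\}$. The constant operator with value $\overline B(0,\sigma/2)$ is maximal σ-monotone, so $1/\sqrt2$ in Theorem 4.1 cannot be replaced by a number greater than $1$. We have not determined the best constant in $[1/\sqrt2,1]$.

Our last example shows that norm upper semicontinuity cannot be dropped from Theorem 4.1.

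**Example 4.3.** Let $(y_k)$ be a dense sequence of distinct finitely supported vectors in $\ell_2$. Choose distinct unit coordinate vectors $f_k$ with $f_k\perp y_1,\dots,y_k$. Put $S(y_k)=\{0,f_k\}$, and $S(x)=\{0\}$ elsewhere. For $j<k$,
$$\langle f_k-f_j,y_k-y_j\rangle=-\langle f_j,y_k-y_j\rangle\ge-\|y_k-y_j\|.$$
The remaining pairs are immediate, so $S$ is σ-monotone with $\sigma\equiv1$. Let $T$ be a maximal σ-monotone extension.

For $\|w\|<1$ and $m\in\mathbb N$, the set
$$G(w,m)=\bigcup_{k\ge m}\left\{x\ne y_k:\left\|\frac{y_k-x}{\|y_k-x\|}-\frac{w-f_k}{\|w-f_k\|}\right\|<\frac1k\right\}$$
is open. It is dense because its closure contains every $y_k$ with $k\ge m$. Let $G$ be the intersection of these sets over all $m$ and all $w$ in a countable dense subset of the open unit ball.

Let $x\in G$ and $p\in T(x)$. For each such $w$, divide the inequality $\langle p-f_k,y_k-x\rangle\le\|y_k-x\|$ by $\|y_k-x\|$ and pass to the limit along the corresponding subsequence. Since $f_k\to0$ weakly,
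$$\langle p,w\rangle+1\le\sqrt{1+\|w\|^2}.$$
By density, $\langle p,w\rangle\le\|w\|^2/2$ whenever $\|w\|<1$, so $p=0$. Thus $T(x)=\{0\}$ on the dense $G_\delta$ set $G$. By Theorem 4.1, $T$ is not norm-to-norm usc at any of these points.
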